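# The Price of Nested Anchors in Separable Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conical hull algorithms for separable non-negative matrix factorization (NMF) output one anchor at a time, so a single run proposes a model of every size. We ask how good these nested models can be. The anchors of any non-negative matrix can be ordered so that, for all $k\le s$ simultaneously, the first $s$ of them have worst-column error $O(\max\{1,k^2/s\})$ times that of the best $k$ columns. This is optimal for every $k$ and $s$. In particular, nestedness costs a factor $\Theta(k)$ at equal size. No assumption on noise, conditioning or dimension is needed. We also give a polynomial-time ordering with a weaker guarantee. The order produced by Xray can lose an unbounded factor already at $k=2$.

## 1 Introduction

Let $X\in\mathbb R_+^{m\times n}$ have no zero columns, and suppose $cone(X)$ has $r$ extreme rays. Taking one column on each ray gives the *anchors*. They yield an exact factorization $X=X_AH$ with $H\ge0$, and no smaller set of columns does. On noisy data $r$ may be as large as $n$, and one looks for an approximate factorization with $k\ll r$ columns.

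The Xray algorithms of Kumar, Sindhwani and Kambadur (2013) find the anchors one by one. Their authors point out that the solutions are therefore nested, and propose to select a model by stopping the run early. This raises a question: *can the anchors be ordered so that every stopping point is nearly as good as the best model of that size?* There are two obstacles. A good small model may use columns that are not anchors, and an early choice has to remain useful in all larger models.

We measure a set $A$ of columns by its worst relative residual:
$$
\mathrm{err}(A)=\max_j\ \min_{h\ge0}\frac{\|X_j-X_Ah\|_1}{\|X_j\|_1},\qquad \mathrm{opt}_k=\min_{|A|\le k}\mathrm{err}(A).
$$
This is the usual measure in the analysis of separable NMF (Arora et al., 2012; Bittorf et al., 2012), written so that column scaling plays no role. Section 3.2 shows that no bounded ratio is possible for the Frobenius error.

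**Definition 1.1 (Anchor ordering).** An anchor ordering is a permutation of the $r$ anchors. Its first $\min\{s,r\}$ elements form the set $A_s$.

Since $\mathrm{opt}_r=0$, any sequence of columns whose prefixes stay within finite factors of the optimum must begin with an anchor ordering. Restricting to anchor orderings therefore loses nothing.

**Related Work:** The robustness theorems of Arora et al. (2012), Bittorf et al. (2012) and Gillis (2014) concern one prescribed inner dimension and require well-conditioned anchors. They do not compare intermediate solutions with optimal ones.

The closest result is due to Blum, Har-Peled and Raichel (2016). For points in the Euclidean unit ball, they repeatedly add the point farthest from the current convex hull, which gives a nested sequence of vertices. If some $k$ points achieve error $\varepsilon$, their first $O(k/\varepsilon^{2/3})$ points achieve error $O(\varepsilon^{1/3})$. Van Buskirk, Raichel and Ruozzi (2017) extend this to cones. Both the size ratio and the error ratio in this bound diverge as $\varepsilon\to0$. The method of Clarkson (1993) attains error $\varepsilon$ with $O(mk\log k)$ points, but its solutions are not nested. Nested non-negative approximations (Zhang, Marron and Lu, 2013) and progressive hull simplification (Jacobson, 2026) have also been proposed. We know of no earlier bound of the form $f(k)\,\mathrm{opt}_k$ valid for all prefixes. For metric clustering, the analogous question has a constant-factor answer (Gonzalez, 1985; Mettu and Plaxton, 2003).

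Three ideas below come from elsewhere. Charging each iteration to a point of an optimal solution follows Blum et al. Perturbing an objective at geometrically decreasing scales follows the variational principle of Borwein and Preiss (1987). Lemma 2.3 adapts the log-barrier analysis used in online portfolio selection (see Luo, Wei and Zheng, 2018), and its conclusion is modeled on the upper barrier of Batson, Spielman and Srivastava (2012).

**Contributions:**

- Every $X$ has one anchor ordering with $\mathrm{err}(A_s)\le C\max\{1,k^2/s\}\,\mathrm{opt}_k$ for all $k\le s$, where $C$ is an absolute constant (Theorem 2.1). The convex hull version holds in every norm.
- This is tight up to a constant for every pair $k\le s$ (Theorem 3.1). So the price of nestedness is $\Theta(k)$, and $\Theta(k^2)$ anchors are necessary and sufficient to match $k$ columns within a constant factor.
- An ordering with ratio $O(\min\{r,\,k\log(2/\mathrm{opt}_k)\}^2)$ at every $k$ can be computed in polynomial time, with no parameters (Theorem 2.2).

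## 2 Tilted Conical Hull Algorithms

**An informal description:** Xray turns a residual into a direction and selects the anchor that is extreme in that direction. When several anchors are nearly tied, the winner may be useless for a more accurate model. We therefore tilt the direction before selecting, once for each finer accuracy. Each tilt ties the coming anchor to a point of a good solution at that accuracy. Later tilts move the anchor too little to undo earlier ones, so one anchor makes progress at all accuracies together.

**Hulls, Depth Functions and Tilts:** Identify each column with $X_j/\|X_j\|_1$, and let $K$ be the convex hull of these points. The anchors are the vertices of $K$. Fix any norm. For finite $S\subset K$ put
$$e(S)=\max_{x\in K}\mathrm{dist}(x,\mathrm{conv}\,S),\qquad e(\emptyset)=\infty .$$
The maximum is attained at a column. For the 1-norm and a nonempty set $A$ of columns,
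$$\mathrm{err}(A)\le e(A)\le 2\,\mathrm{err}(A).\tag{1}$$
Indeed, if a conic combination lies within $\delta$ of a normalized column, its coefficients sum to within $\delta$ of 1. Rescaling them to sum to 1 moves the combination by at most $\delta$. If they all vanish, then $\delta\ge1$ and the bound is trivial.

A *depth function* is an affine 1-Lipschitz function that is non-negative on $K$. These functions form a convex set $\mathcal F$. We call $f\in\mathcal F$ *tight* if $\min_K f=0$, and we write $f(S)=\min_{a\in S}f(a)$, with $f(\emptyset)=\infty$. The dual formula for the distance to a convex set gives
$$e(S)=\max\{f(S): f\in \mathcal F\text{ tight}\}.\tag{2}$$
Moreover, if $e(Q)\le\varepsilon$, every $x\in K$ has convex weights $(\lambda_a)_{a\in Q}$ such that
$$\Big|f(x)-\sum_a\lambda_af(a)\Big|\le\varepsilon\quad\text{for all }f\in\mathcal F.\tag{3}$$

Let $g$ be tight. A *tilt with slack $\sigma$* chooses $h\in\mathcal F$ with $h\ge g/2$ on $K$ and $\min_Kh\le\sigma$. It then replaces $g$ by the tight function $h-\min_Kh$.

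### 2.1 Algorithm Description and Approximation Result

We use error targets $E_\ell=34\cdot4^{-\ell}$, where the *level* $\ell$ ranges over a finite interval of integers that is specified later.

> **Algorithm 1: Tilted conical hull**
>
> Start with $A=\emptyset$. While $e(A)$ exceeds the smallest target, perform a *round*:
>
> 1. **Projection.** Take a tight $g$ with $g(A)=e(A)$. In the first round take $g=0$.
> 2. **Tilting.** Visit the levels with $E_\ell<e(A)$ in increasing order of $\ell$. At each, apply at most one tilt to $g$, with slack at most $E_\ell/6$. Each slack must be at most a quarter of the preceding slack in this round.
> 3. **Detection.** Append to $A$ a vertex $v$ of $K$ with $g(v)=0$.
>
> Finally, append the remaining anchors in any order.

We will give two rules for choosing the tilts. The first lemma applies to both.

**Lemma 2.1.** *In every round:*

*(a) On arrival at level $\ell$ we have $g(A)>E_\ell$, and on leaving it $g(A)>E_\ell/3$. In particular, $v$ is a new anchor.*

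*(b) Every tilt $h$ of the round, with slack $\sigma$, satisfies $h(v)\le2\sigma$.*

*Proof.* (a) At the first level, $g(A)=e(A)>E_\ell$. A tilt leaves a value of at least $g(A)/2-\sigma>E_\ell/3>E_{\ell+1}$, so the claim follows by induction. At the end, $g(A)>0=g(v)$.

(b) Let the $j$th tilt use $h_j$, have slack $\sigma_j$, and turn $g_{j-1}$ into $g_j$. We show $g_j(v)\le\sigma_j$ by backward induction. For the last tilt, $g_j(v)=0$. If $g_j(v)\le\sigma_j$, then $h_j(v)\le2\sigma_j$, and hence $g_{j-1}(v)\le4\sigma_j\le\sigma_{j-1}$. ∎

Call a round *$\ell$-active* if it starts with $e(A)>E_\ell$. These rounds come first, so
$$\text{if at most $s$ rounds are $\ell$-active, then } e(A_s)\le E_\ell.\tag{4}$$

**The benchmark rule:** Let $\mathcal Q$ be a finite family of nonempty finite subsets of $K$ that includes the set of all anchors. These are the solutions we want to compete with. For each integer $i$, put $\varepsilon_i=4^{-i}$, let $Q_i$ be a smallest member of $\mathcal Q$ with $e(Q_i)\le\varepsilon_i$, and put $k_i=|Q_i|$. The numbers $k_i$ are non-decreasing and at most $r$. For $i\ge\ell$ define
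$$c(i,\ell)=\max\{k_i,\ 2k_i^2\,4^{\ell-i}\}.$$
Let $i(\ell)$ be the smallest $i\ge\ell$ that minimizes $c(i,\ell)$. It exists because $c(i,\ell)=k_i$ for large $i$.

**Lemma 2.2.** *The index $i(\ell)$ is non-decreasing in $\ell$.*

*Proof.* Suppose that $i'=i(\ell+1)<i=i(\ell)$. Then $c(i',\ell)>c(i,\ell)\ge k_i\ge k_{i'}$, so $c(i',\ell)$ equals the second term in its definition. Consequently
$$c(i',\ell+1)=4c(i',\ell)>4c(i,\ell)\ge c(i,\ell+1).$$
Since $i>i'\ge\ell+1$, this contradicts the choice of $i'$. ∎

For each $i$ and each $q\in Q_i$ we keep a list $L(i,q)$ of anchors, initially empty. At level $\ell$, let $i=i(\ell)$ and $\varepsilon=\varepsilon_i$. If the index $i$ has already been used in this round, do nothing. Otherwise:

- Choose $q\in Q_i$ with $g(q)\le\varepsilon$. Such a point exists by (2).
- Over the compact convex set $\mathcal F_q=\{f\in\mathcal F:f(q)\le\varepsilon\}$, find a maximizer $w$ of the concave function
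$$\Phi(f)=\sum_{a\in Q_i}\log(f(a)+\varepsilon)+\frac1{12\varepsilon}\sum_{v'\in L(i,q)}f(v').$$
- Tilt with $h=(g+w)/2$. At the end of the round, append the detected anchor to $L(i,q)$.

Since $h(q)\le\varepsilon\le E_\ell/34$, this is a permitted tilt with slack $\varepsilon$. By Lemma 2.2, successive slacks fall by a factor of at least 4.

The next lemma is the main estimate. It says that the anchors in $L(i,q)$ can stand in for $q$ in every direction in which $q$ is nearly extreme.

**Lemma 2.3.** *If $L=L(i,q)$ has $t\ge1$ entries, then every $f\in\mathcal F_q$ satisfies*
$$f(L)\le17\,\varepsilon_i\,(1+k_i/t).$$

*Proof.* Write $\varepsilon=\varepsilon_i$ and $k=k_i$, and let $v_1,\dots,v_t$ be the entries. Let $\Phi_j$ be the objective formed from the first $j$ entries, and let $\Psi_j$ be its maximum. For $j<t$, let $w_j$ be the maximizer used in the round that produced $v_{j+1}$. We claim that
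$$\Psi_{j+1}\le\Psi_j+\log2.\tag{5}$$

By Lemma 2.1(b), $w_j(v_{j+1})\le2h(v_{j+1})\le4\varepsilon$. Take the weights $\lambda_a$ of (3) for $v_{j+1}$ and $Q_i$, and set
$$p_a=\frac{\lambda_a(w_j(a)+\varepsilon)}{12\varepsilon}.$$
Then $\sum_ap_a\le(w_j(v_{j+1})+2\varepsilon)/(12\varepsilon)\le1/2$.

Fix $f\in\mathcal F_q$ and put $\xi_a=(f(a)+\varepsilon)/(w_j(a)+\varepsilon)$. First-order optimality of $w_j$ gives
$$\sum_a(\xi_a-1)+\frac1{12\varepsilon}\sum_{u\le j}\big(f(v_u)-w_j(v_u)\big)\le0 .$$
Therefore $\Phi_j(f)\le\Psi_j+\sum_a(\log\xi_a+1-\xi_a)$. By (3), we also have $f(v_{j+1})/(12\varepsilon)\le\sum_ap_a\xi_a$. Adding these two inequalities gives
$$\Phi_{j+1}(f)-\Psi_j\le\sum_a\big(\log\xi_a+1-(1-p_a)\xi_a\big)\le-\sum_a\log(1-p_a)\le\log2 .$$
The second inequality maximizes over each $\xi_a>0$. The third uses $\prod_a(1-p_a)\ge1-\sum_ap_a$. This proves (5).

Now evaluate $\Phi_t$ at $(f+w_0)/2\in\mathcal F_q$. Both $f$ and $w_0$ are non-negative on $K$, so
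$$\Psi_0+t\log2\ \ge\ \Psi_t\ \ge\ \Psi_0-k\log2+\frac1{24\varepsilon}\sum_{u\le t}f(v_u).$$
Since $24\log2<17$, the average of the values $f(v_u)$ is at most $17\varepsilon(1+k/t)$. ∎

These lemmas give the main result.

**Theorem 2.1.** *For any norm and any family $\mathcal Q$, Algorithm 1 with the benchmark rule and a large enough interval of levels produces an anchor ordering with*
$$e(A_s)\le1088\,\max\{1,|Q|^2/s\}\;e(Q)\qquad\text{for all }Q\in\mathcal Q\text{ and }s\ge|Q|.$$
*In particular, every $X$ has an anchor ordering with*
$$\mathrm{err}(A_s)\le2176\,\max\{1,k^2/s\}\,\mathrm{opt}_k\qquad\text{for all }1\le k\le s.$$

*Proof.* Fix a level $\ell$, and put $i=i(\ell)$ and $t=\lceil k_i4^{\ell-i}\rceil$. We first count the $\ell$-active rounds.

Each such round makes exactly one tilt with index $i$, at some level $\ell'\le\ell$. The function $g$ entering that tilt lies in $\mathcal F_q$ for the chosen point $q$. By Lemma 2.1(a), it satisfies $g(A)>E_{\ell'}\ge E_\ell$. If $L(i,q)\subseteq A$ already had $t$ or more entries, Lemma 2.3 would give
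$$g(A)\le17\,(4^{-i}+4^{-\ell})\le E_\ell,$$
a contradiction. So each $q\in Q_i$ is chosen in at most $t$ of these rounds. Since $\lceil z\rceil\le\max\{1,2z\}$ for $z>0$, at most $k_it\le c(i(\ell),\ell)$ rounds are $\ell$-active.

Now take $Q\in\mathcal Q$ with $k=|Q|\le s$. We may assume $s<r$, since otherwise $e(A_s)=0$. Then $Q$ misses a vertex of $K$, so $e(Q)>0$. Put $\mu=\max\{1,2k^2/s\}$. Let $i$ be the largest integer with $4^{-i}\ge e(Q)$, and let $\ell$ be the largest integer with $4^{-\ell}\ge\mu4^{-i}$. Only finitely many values of $\ell$ arise in this way, and we take the interval of levels to contain them all.

We have $\ell\le i$, $k_i\le k\le s$, and $2k_i^24^{\ell-i}\le2k^2/\mu\le s$. Hence $c(i(\ell),\ell)\le c(i,\ell)\le s$, and (4) gives
$$e(A_s)\le34\cdot4^{-\ell}<34\cdot16\,\mu\,e(Q)\le1088\max\{1,k^2/s\}\,e(Q).$$

For the last statement, use the 1-norm, let $\mathcal Q$ consist of all nonempty sets of columns, and apply (1). ∎

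**Remarks:** (1) The benchmarks need not consist of columns. The ordering can compete with the best $k$ points of $K$, as in archetypal analysis. (2) The benchmarks can be the outputs of any non-nested method, run once for each $k$. Each tilt then costs one concave maximization. (3) Ties in the detection step can be broken arbitrarily among vertices.

### 2.2 A Polynomial-time Variation

The bound against $\mathrm{opt}_k$ in Theorem 2.1 uses optimal benchmarks, which we do not know how to compute efficiently. Our second rule needs no benchmarks. In this subsection the norm is the 1-norm, so $K$ has diameter at most 2.

**The elimination rule:** Each round keeps an integer $N$, which starts at 1 and never decreases during the round. At level $\ell$, make an *attempt* with
$$E=E_\ell,\qquad\sigma=\frac E{21N},\qquad\varepsilon=\frac{\sigma}{2N}=\frac{E}{42N^2},$$
starting from $h=g/2$. A *violation* consists of an anchor $x$, a column $y$ and a function $f\in\mathcal F$ such that
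$$h(x)\le2\sigma,\qquad h(y)\le\min_Kh+\varepsilon,\qquad f(y)\le\varepsilon,\qquad f(x)>E/3.$$
While a violation exists, update $h\leftarrow h+f/(2N)$. If $N$ updates have been made, the attempt *fails*: increase $N$ by one and make a new attempt. If no violation remains before that point, tilt with $h$.

Throughout an attempt, $h\in\mathcal F$ and $h\ge g/2$ on $K$. Evaluating at $y$ shows that an update raises $\min_Kh$ by at most $2\varepsilon$. So the tilt has slack $2N\varepsilon=\sigma$. Since $N$ never decreases, the slacks meet the requirements of Algorithm 1.

**Lemma 2.4.** *An attempt succeeds if $N>r$. It also succeeds if some $Q\subset K$ has $e(Q)\le\varepsilon$ and $N>|Q|\log_2(2+2/\varepsilon)$.*

*Proof.* An update raises $h(x)$ by more than $E/(6N)=3.5\sigma$, and $h$ never decreases on $K$. So no anchor plays the role of $x$ twice, which proves the first claim.

For the second, take the weights (3) for $x$ and $Q$. Just before the update,
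$$\sum_a\lambda_a(h(a)+\varepsilon)\le2\sigma+2\varepsilon\le3\sigma,\qquad\sum_a\lambda_a\frac{f(a)}{2N}>\frac{7N\sigma-\varepsilon}{2N}\ge3\sigma.$$
Hence the update more than doubles $h(a)+\varepsilon$ for some $a\in Q$. On $K$ we have $g\le2$ and $f\le2+\varepsilon$, so $h(a)+\varepsilon$ stays in $[\varepsilon,2+2\varepsilon]$. Each $a$ is therefore doubled at most $\log_2(2+2/\varepsilon)$ times. ∎

**Theorem 2.2.** *For rational $X$, one can compute in deterministic polynomial time an anchor ordering such that, for all $k<r$,*
$$\mathrm{err}(A_k)\le336\,\Big(1+\min\big\{r,\ k\log_2(2+2/\mathrm{opt}_k)\big\}\Big)^2\,\mathrm{opt}_k .$$

*Proof.* Run Algorithm 1 with the elimination rule. Let $Q$ be a set of $k$ columns that minimizes $\delta=e(Q)>0$, and put
$$N_*=1+\big\lfloor\min\{r,\ k\log_2(2+2/\delta)\}\big\rfloor.$$
Let $\ell$ be the largest integer with $E_\ell\ge42N_*^2\delta$. At levels up to $\ell$, an attempt with $N\le N_*$ has $\varepsilon\ge\delta$, and an attempt with $N=N_*$ succeeds by Lemma 2.4. Thus $N\le N_*$ and $\varepsilon\ge\delta$ at all these levels, in every round.

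Consider an $\ell$-active round. Let $h$ be its tilt at level $\ell$, and let $g'=h-\min_Kh$. By (2), some $q\in Q$ has $g'(q)\le\delta$. Charge the round to $q$.

The detected anchor $v$ satisfies $h(v)\le2\sigma$ by Lemma 2.1(b), and $h$ has no violation. Taking $x=v$ and $y=q$, we conclude that
$$f\in\mathcal F,\ \ f(q)\le\delta\quad\Longrightarrow\quad f(v)\le E_\ell/3.$$
If a later $\ell$-active round were charged to $q$, its function $g'$ would satisfy $g'(A)\le g'(v)\le E_\ell/3$. This contradicts Lemma 2.1(a). So at most $k$ rounds are $\ell$-active, and
$$e(A_k)\le E_\ell<168N_*^2\delta.$$
The stated bound follows because $\mathrm{opt}_k\le\delta\le2\,\mathrm{opt}_k$ by (1).

It remains to bound the running time. The number $\delta\le2$ is the positive value of a linear program (LP) of polynomial size, so $\log(1/\delta)$ is polynomially bounded in the input length. Hence a polynomially long interval of levels, fixed in advance, contains $\ell$ for every $k$. There are at most $r$ rounds, and $N\le r+1$ throughout. The anchors and the projection step are computed by LPs. To search for a violation, solve one LP for each pair $(x,y)$: maximize $f(x)$ subject to $f\in\mathcal F$ and $f(y)\le\varepsilon$. These LPs do not involve $h$, so all numbers have polynomial length. ∎

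## 3 Worst-case Observations

We use the following certificate. If a linear functional $\varphi$ has coefficients in $[-1,1]$ and is non-positive on $A$, then $\mathrm{err}(A)\ge\varphi(y)$ for every normalized column $y$.

### 3.1 A matching lower bound

**Theorem 3.1.** *For every $k\ge3$ there is a matrix with $r=\lceil k/2\rceil+\lfloor k^2/4\rfloor$ anchors and $\mathrm{opt}_k>0$ in which every set $A$ of $s$ anchors, with $k\le s<r$, satisfies*
$$\mathrm{err}(A)\ge\frac{\lfloor k^2/4\rfloor}{s}\,\mathrm{opt}_k .$$

*Proof.* Put $d=\lceil k/2\rceil\ge2$ and $B=\lfloor k/2\rfloor$, so that $dB=\lfloor k^2/4\rfloor$. Put $\tau=1/(2B)$ and $\eta=\tau/2$. In $\mathbb R^{d+B}$, with standard basis $\mathbf e_1,\mathbf e_2,\dots$, let $\mathbf c=(\mathbf e_1+\dots+\mathbf e_d)/d$. For $i\le d$ and $b\le B$, the columns are
$$W_i=\mathbf e_i,\qquad V_{b,i}=(1-\eta)\big((1-\tau)\mathbf c+\tau\mathbf e_i\big)+\eta\,\mathbf e_{d+b},\qquad Z_b=\frac1d\sum_iV_{b,i}.$$
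Each has unit 1-norm. Since
$$V_{b,i}=(1-\tau)Z_b+\tau(1-\eta)W_i+\tau\eta\,\mathbf e_{d+b},$$
the $k$ columns $W_i$ and $Z_b$ show that $\mathrm{opt}_k\le\tau\eta$.

We use two kinds of certificates. First, the $i$th coordinate of every column other than $W_i$ is at most $(1+\tau)/2\le3/4$. So $x_i-\frac34\mathbf 1^Tx$ equals $1/4$ at $W_i$ and is non-positive on all other columns.

Second, for $b\le B$ and $I\subsetneq\{1,\dots,d\}$ with $|I|=z$, put
$$\varphi_{b,I}(x)=x_{d+b}-\alpha\sum_{i\in I}x_i,\qquad\alpha=\frac{\eta}{(1-\eta)\big(z(1-\tau)/d+\tau\big)}\le1.$$
This functional vanishes on $V_{b,i}$ for $i\in I$. It is non-positive on every $W_i$ and on every $V_{b',i}$ with $b'\ne b$. For $j\notin I$,
$$\varphi_{b,I}(V_{b,j})=\frac{\tau\eta}{z(1-\tau)/d+\tau}\ge\frac{d}{z+\tau d}\,\tau\eta.\tag{6}$$

The columns $W_i$ and $V_{b,i}$ generate the cone. The certificates, with $z=d-1$ in the second, show that none of them lies in the cone of the others. They are therefore exactly the $r=d+dB$ anchors. Since $k<r$, we have $\mathrm{opt}_k>0$.

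If $A$ omits some $W_i$, then $\mathrm{err}(A)\ge1/4\ge B\tau\eta\ge(dB/s)\,\tau\eta$. Otherwise, for some $b$, the set $I=\{i:V_{b,i}\in A\}$ has size $z\le(s-d)/B<d$. Then $z+\tau d\le s/B$, and (6) gives $\mathrm{err}(A)\ge(dB/s)\,\tau\eta$. ∎

In the remaining cases, where $k\le2$ or $s\ge\lceil k/2\rceil+\lfloor k^2/4\rfloor$, we have $\max\{1,k^2/s\}\le4$. There the identity matrix of order $s+1$ gives ratio 1. Theorem 2.1 is thus tight up to a constant for all $k\le s$. The lower bound applies to every set of anchors, so randomization does not help.

The cost of needing $k^2$ anchors comes from requiring exactness after $r$ steps. Without that requirement, one can concatenate optimal sets of sizes $1,2,4,\dots$ and match $\mathrm{opt}_k$ within $4k$ columns, by the standard doubling argument (Chrobak et al., 2008).

### 3.2 The order of Xray and the choice of error

**Selection without tilting:** Gillis (2014) discusses the sensitivity of Xray to ties. A near tie already makes its prefixes arbitrarily bad. For $0<\eta<1/4$ and large $M$, take
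$$X_1=(\tfrac12,0,\tfrac12),\qquad X_2=(0,\tfrac12,\tfrac12),\qquad X_3=Mz,\qquad z=(\tfrac14-\eta,\ \tfrac14-\eta,\ \tfrac12+2\eta).$$
All three columns are anchors. The *max* and *dist* variants take $X_3$ as their first exterior point. With the normalizing vector $\mathbf p=\mathbf 1$ used by Kumar et al., they then select $X_3$, because
$$z^Tz=\tfrac38+\eta+6\eta^2>\tfrac38+\tfrac\eta2=z^TX_1=z^TX_2.$$
The *greedy* variant scores column $j$ as $M^2(z^TX_j)^2/\|X_j\|_2^2+O(1)$, so it also selects $X_3$.

The certificates $\pm(x_1-x_2)$ show that any pair containing $X_3$ has error at least $1/2$. On the other hand, $z=(\frac12-2\eta)(X_1+X_2)+4\eta\,\mathbf e_3$, so $\mathrm{opt}_2\le4\eta$. The ratio at $k=2$ is at least $1/(8\eta)$.

**Frobenius error:** Take the columns $\mathbf e_1$, $\mathbf e_2$ and $M(\mathbf e_1+\mathbf e_2)$. The third column alone leaves Frobenius residual 1, while either anchor alone leaves residual at least $M$. No anchor ordering has a bounded ratio for this measure, even when $r=2$.

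## 4 Conclusions and Future Work

The worst-case price of selecting a model from one ordered list of anchors is $\Theta(\max\{1,k^2/s\})$ when $s$ anchors are compared with the best $k$ columns. It does not depend on the size, noise level or conditioning of the matrix. We have not optimized the constants. Our polynomial-time ordering does not attain the optimal ratio, and whether $O(k)$ can be attained at every $k$ in polynomial time remains open.

## References

- S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- V. Bittorf, B. Recht, C. Ré, J. Tropp. Factoring nonnegative matrices with linear programs. *NIPS*, 2012.
- A. Blum, S. Har-Peled, B. Raichel. Sparse approximation via generating point sets. *SODA*, 2016. arXiv:1507.02574.
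- J. Borwein, D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. AMS*, 1987.
- M. Chrobak, C. Kenyon, J. Noga, N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.
- K. Clarkson. Algorithms for polytope covering and approximation. *WADS*, 1993.
- N. Gillis. Successive nonnegative projection algorithm for robust nonnegative blind source separation. *SIAM J. Imaging Sci.*, 2014. arXiv:1310.7529.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 1985.
- A. Jacobson. Progressive convex hull simplification. arXiv:2604.14468, 2026.
- A. Kumar, V. Sindhwani, P. Kambadur. Fast conical hull algorithms for near-separable non-negative matrix factorization. *ICML*, 2013. arXiv:1210.1190.
- H. Luo, C.-Y. Wei, K. Zheng. Efficient online portfolio with logarithmic regret. *NeurIPS*, 2018.
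- R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
- G. Van Buskirk, B. Raichel, N. Ruozzi. Sparse approximate conic hulls. *NIPS*, 2017.
- L. Zhang, J. S. Marron, S. Lu. Nested nonnegative cone analysis. arXiv:1308.4206, 2013.
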